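# On the Value of Clairvoyance in Local Search and Simulated Annealing for Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note asks how many solutions of an optimization problem must be joined to an optimum by a path that never goes up. We show that, for any objective with only pairwise interactions on a product set of $n$ solutions, and for moves that change one variable, there are at least $\sqrt{2n-1}$ of them. For $m$ binary variables and $m$ large, the minimum is exactly $2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}-1$, whereas a cubic objective can have only $m+1$. For binary quadratic problems with moves that flip up to $j$ variables, $j$ fixed, the smallest possible proportion of such solutions lies between $2^{-m/j}$ and $2^{-m/(4j)}$, up to polynomial factors.

We then consider "clairvoyant" versions of random-start local search and of classical simulated annealing, which find such a path whenever one exists. On binary quadratic problems with single flips, and with the best choice of temperatures, clairvoyance lowers the worst-case number of starts or moves from $2^m$ to $2^{m/2}$, up to polynomial factors.

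**Keywords:** Random-Start Local Search, Simulated Annealing, Quadratic Binary Optimization, Basins of Attraction

## 1 Introduction

Let $\phi$ be a real function to be minimized over a finite set $\Omega$ of $n$ solutions, equipped with a neighborhood structure. Following Jaillet [7], call a path *only-down* if $\phi$ never increases along it, and define:

$$\Omega^a=\{\text{solutions joined to a global minimum by some only-down path}\},\qquad n^a=|\Omega^a|.$$

Jaillet proves that repeated local search eventually outperforms simulated annealing whose probability of going up tends to zero. This holds even if annealing is given a "super power", by which it succeeds as soon as it enters $\Omega^a$. In that argument $n^a/n$ is an unspecified constant of the instance, so the strength of the super power is never measured.

We ask how small $\Omega^a$ can be. For an arbitrary $\phi$ it may consist of the optimum and its neighbors alone. For quadratic problems, we show that it is always at least as large as the square root of the whole space, whatever the signs, sizes and pattern of the coefficients.

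### 1.1 Pairwise problems

Throughout, $\Omega=\Omega_1\times\cdots\times\Omega_m$. Unless stated otherwise, two solutions are neighbors when they differ in exactly one coordinate. The problem is *pairwise* if $\phi$ is a sum of functions, each depending on at most two coordinates.

A pairwise problem on $\{0,1\}^m$ is called *quadratic*. Examples are weighted Max-Cut, Max-2-SAT and the ground state problem for any Ising model. We identify $x\in\{0,1\}^m$ with its set of ones, of size $|x|$.

The closest earlier work is on fitness landscapes, where only-down paths are called accessible paths. For random landscapes we refer to [6, 8]. The main deterministic bound is due to Das et al. [3] and Krug and Oros [8]; see also [9]. It says that if $\phi$ is supermodular on $\{0,1\}^m$ and has no ties, then each local minimum $z$ is accessible from all its subsets and supersets. Hence

$$n^a\ge 2^{|z|}+2^{m-|z|}-1$$

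when $z$ is the global minimum. For a quadratic $\phi$, supermodularity means that every interaction coefficient is nonnegative. Without a sign condition we know only of the obvious bounds: $m+1$, and $2^s$ when there are $s$ variables no two of which interact.

Our results remove the sign condition, with no loss in the worst case for large $m$. They concern global minima, and this restriction is necessary: the strict local minimum $0$ of $|x|(5/2-|x|)$ is accessible from only $m+1$ solutions.

We will use one deep result. A family of subsets of $\{1,\dots,m\}$ is a *2-generator* if every subset is a disjoint union of at most two of its members. Ellis and Sudakov [4] proved the following case of a conjecture of Frein, Lévêque and Sebő [5], which goes back to a question of Erdős:

> There is an $m_0$ such that, for $m\ge m_0$, every 2-generator has at least $2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}-2$ nonempty members.

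It is needed only for the exact value in Theorem 2. The counting in Theorem 1 is a weighted form of the standard counting bound for generators. The last step of Lemma 1, in which one of two increments with nonnegative sum is chosen, is familiar from greedy algorithms for cuts [11] and for submodular functions [2].

### 1.2 The two algorithms

Repeated-random-start local search ($\mathcal{RRS}$) draws a uniform solution, makes improving moves until it reaches a local minimum, and starts again independently. As in [7], it moves either (i) to the best neighbor, or (ii) to the first improving neighbor. The scanning order in (ii) may be random, but does not depend on $\phi$.

Classical simulated annealing ($\mathcal{SA}$) starts from a uniform solution. At its $i$th attempted move it proposes a uniform neighbor $\omega'$ of the current solution $\omega$, and accepts it with probability

$$\exp\big(-[\phi(\omega')-\phi(\omega)]^+/T_i\big).$$

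The temperatures $T_i\in(0,\infty]$ form an arbitrary deterministic sequence. We write $h=\max\phi-\min\phi$.

### 1.3 Notions of success and clairvoyance

An algorithm succeeds when it visits a global minimum. Its *clairvoyant* version, written $\mathcal{RRS}^a$ or $\mathcal{SA}^a$, succeeds when it visits $\Omega^a$.

We measure annealing by its number $N$ of attempted moves. We measure local search by its number $k$ of starts, since a single descent can be exponentially long even on a quadratic problem [10].

## 2 Analysis of the only-down paths

### 2.1 Moves that change one variable

Let $E$ be a finite set, and consider a function of its subsets of the form

$$f(S)=\sum_{v\in S}\alpha_v+\sum_{\{u,v\}\subseteq S}\beta_{uv}, \tag{1}$$

where the second sum is over unordered pairs of distinct elements. Call $S$ *ascending* if it can be built from $\emptyset$ by adding one element at a time, without ever decreasing $f$. The empty set is ascending.

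**Lemma 1** *If $f$ has the form (1) and is nonnegative, then every $R\subseteq E$ is a disjoint union of two ascending sets.*

**Proof:** We use induction on $|R|$, the case $R=\emptyset$ being clear. For $v\in R$ put

$$c_v=2\alpha_v+\sum_{u\in R\setminus\{v\}}\beta_{uv}.$$

Then $\sum_{v\in R}c_v=2f(R)\ge0$, so we can choose $v$ with $c_v\ge0$. By induction, $R\setminus\{v\}$ is a disjoint union of ascending sets $S_1$ and $S_2$. By (1),

$$\big[f(S_1\cup\{v\})-f(S_1)\big]+\big[f(S_2\cup\{v\})-f(S_2)\big]=c_v\ge0 .$$

One of the two brackets is therefore nonnegative. Adding $v$ to the corresponding set keeps that set ascending. $\square$

If $f$ is positive on nonempty sets, the same proof makes every increase strict. So when the optimum is unique, the paths obtained from Lemma 1 consist of strictly improving moves.

**Lemma 2** *For all $q,m\ge2$, there is a pairwise problem on $\{0,\dots,q-1\}^m$ with a unique global minimum and*

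$$n^a=q^{\lfloor m/2\rfloor}+q^{\lceil m/2\rceil}-1 .$$

**Proof:** Split the coordinates into sets $A$ and $B$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $a$ and $b$ count the nonzero coordinates of a solution in $A$ and in $B$, and take

$$\phi=2(a-b)^2+a+b .$$

The only global minimum is $0$. A move that leaves $(a,b)$ unchanged leaves $\phi$ unchanged. Any other move changes $|a-b|$ by one, and changes $\phi$ strictly in the same direction.

Follow an only-down path backward from $0$. Each move keeps $(a,b)$ or increases $|a-b|$. Once $a>0=b$, the count $b$ must therefore stay zero, and symmetrically with $a$ and $b$ exchanged. Conversely, any solution with $a=0$ or $b=0$ descends to $0$ by resetting its coordinates one at a time. Hence $\Omega^a=\{a=0\}\cup\{b=0\}$. $\square$

For $q=2$ this function becomes supermodular when the variables in $B$ are complemented, and $\Omega^a$ is then the family of subsets and supersets of [3, 8].

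**Theorem 1** *Let $\omega_{opt}$ be a global minimum of a pairwise problem. Let $\nu$ be any product probability measure on $\Omega$, and put $p=\nu(\omega_{opt})$. Then*

$$\nu(\Omega^a)\ge\sqrt{2p-p^2}\ge\sqrt p. \tag{2}$$

*In particular, $n^a\ge\sqrt{2n-1}$.*

**Proof:** Fix $\omega\in\Omega$, and let $R$ be the set of coordinates in which it differs from $\omega_{opt}$. For $S\subseteq R$, let $\omega^S$ agree with $\omega$ on $S$ and with $\omega_{opt}$ elsewhere. Put

$$f(S)=\phi(\omega^S)-\phi(\omega_{opt}).$$

This function is nonnegative. It has the form (1), because $f(\emptyset)=0$ and any function of two Boolean variables is a polynomial of degree at most two. If $S$ is ascending, then undoing its construction gives an only-down path from $\omega^S$ to $\omega_{opt}$.

By Lemma 1, there is a partition $R=S_1\cup S_2$ such that $\omega'=\omega^{S_1}$ and $\omega''=\omega^{S_2}$ both lie in $\Omega^a$. In each coordinate, $\omega'$ and $\omega''$ carry the same two values as $\omega$ and $\omega_{opt}$, in some order. Thus the unordered pair $\{\omega',\omega''\}$ determines $\omega$, and

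$$\nu(\omega')\,\nu(\omega'')=p\,\nu(\omega).$$

If $\omega\ne\omega_{opt}$, then $\omega'\neq\omega''$, so $\omega$ accounts for two ordered pairs in $\Omega^a\times\Omega^a$. Summing over $\omega$ gives

$$\nu(\Omega^a)^2\ge p^2+2p(1-p),$$

which is (2). The last assertion is the case of uniform $\nu$. $\square$

By Lemma 2, the bound on $n^a$ is sharp within a factor $\sqrt2$ for every alphabet size $q$ and every even $m$. For binary variables we can close this gap.

**Theorem 2** *For $m\ge m_0$, the minimum of $n^a$ over all quadratic problems in $m$ variables is*

$$2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}-1 .$$

**Proof:** Complement variables so that $\omega_{opt}=0$. The proof of Theorem 1 shows that $\Omega^a$ is a 2-generator, and it contains the empty set. The theorem of Ellis and Sudakov gives the lower bound, and Lemma 2 attains it. $\square$

Lemma 1 also applies to other spaces and moves.

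* Let $\phi$ be a polynomial of degree two on a box in $\mathbb Z^m$, with moves that change one coordinate by $\pm1$. Take for $E$ the unit steps of a shortest path from $\omega_{opt}$ to $\omega$. We obtain $\omega+\omega_{opt}=\omega'+\omega''$ with $\omega',\omega''\in\Omega^a$, so $n^a\ge\sqrt n$.
* Consider the quadratic assignment problem on $m$ items, with exchanges of two items as moves. Take for $E$ the disjoint transpositions of an involution, applied to $\omega_{opt}$. Each involution is then determined by a pair of members of $\Omega^a$. There are at least $\sqrt{m!}$ involutions, since every permutation is a product of two. Hence $n^a\ge(m!)^{1/4}$.

### 2.2 Larger moves and higher degree

In this subsection $\Omega=\{0,1\}^m$, and a move may flip any set of at most $j$ variables.

**Lemma 3** *For every quadratic problem and every $j\ge1$,*

$$n^a\ge\frac{(1+4^{-1/j})^m}{(m+1)^j}. \tag{3}$$

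**Proof:** Let $k\ge0$ be an integer with $2jk\le m$. Choose disjoint blocks $X_1,\dots,X_{2k}$ of $j$ variables each, uniformly at random. For $S\subseteq\{1,\dots,2k\}$, let $x^S$ be $\omega_{opt}$ with the blocks indexed by $S$ flipped. The function $\phi(x^S)-\phi(\omega_{opt})$ is nonnegative and has the form (1).

By Lemma 1 there is an ascending set of size at least $k$. Stopping its construction early gives one of size exactly $k$. So, for every choice of blocks, at least one of the $\binom{2k}{k}\le4^k$ solutions $x^S$ with $|S|=k$ lies in $\Omega^a$. Each of them is uniformly distributed over the solutions at Hamming distance $jk$ from $\omega_{opt}$. The union bound gives

$$n^a\ge\binom m{jk}4^{-k}. \tag{4}$$

Put $t_s=\binom ms4^{-s/j}$ for $0\le s\le m$. These terms sum to $(1+4^{-1/j})^m$, satisfy $t_{s+1}\le mt_s$, and attain their maximum at some $s^*\le m/2$. Taking $k=\lfloor s^*/j\rfloor$ in (4) gives $n^a\ge t_{s^*}/m^{j-1}$, and (3) follows. $\square$

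For $j=2$ the bound grows like $(3/2)^m$, so double flips already raise the worst-case exponent. Let $H$ denote the binary entropy function.

**Lemma 4** *Let $j\ge2$ and $0<\theta<1/2$ satisfy*

$$H(\theta)+\frac{\theta}{j-\theta}\le1. \tag{5}$$

*There is a constant $c$, depending only on $j$, such that for every $m$ some quadratic problem with a unique global minimum has*

$$n^a\le4(m+1)^c\,2^{m-\theta m/j}.$$

**Proof:** Let $B$ be a set of $\lfloor\theta m/j\rfloor$ variables, and let $A$ be the rest. Write $a=|x\cap A|$, $b=|x\cap B|$, $L=2j+1$ and $y=a-Lb$. Take

$$\phi=(m+1)y^2+a+b .$$

The only global minimum is $0$. Follow an only-down path backward from $0$. Since $0\le a+b\le m$, the quantity $|y|$ never decreases.

Each move has $|\Delta a|+|\Delta b|\le j$, so $|\Delta y|\le jL$. Since $|\Delta a|<L/2$, the value of $\Delta y$ determines $(\Delta a,\Delta b)$.

Consider a stretch of the path on which $|y|$ is constant. Moves with $\Delta y=0$ leave $(a,b)$ unchanged, and successive sign changes of $y$ have opposite effects on $(a,b)$. So $a+b$ stays within $j$ of its value at the start of the stretch. There are at most $jL+1$ maximal stretches with $|y|\le jL$. Therefore

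$$a+b\le c:=2j(jL+1)$$

up to and including the first solution with $|y|>jL$, if there is one. From that solution on, $y$ keeps its sign, and there are two cases.

* If $y>0$, every later move has $\Delta y\ge0$. This forces $\Delta b\le0$, so $b\le c$ throughout.
* If $y<0$, every later move has $\Delta y\le0$. Then either $\Delta b=0$ and $\Delta a\le0$, or $\Delta b\ge1$ and $\Delta a\le j-1$. So $a-(j-1)b\le c$ throughout.

We have shown that

$$\Omega^a\subseteq\{b\le c\}\cup\{a\le(j-1)|B|+c\}.$$

The first set has at most $(m+1)^c2^{|A|}$ elements. For the second, note that $|B|\le\theta|A|/(j-\theta)$, and hence $(j-1)|B|\le\theta|A|$. By the entropy bound for binomial sums and (5), its size is at most

$$(m+1)^c\,2^{H(\theta)|A|+|B|}\le(m+1)^c\,2^{|A|}.$$

The result follows from $|A|\le m-\theta m/j+1$. $\square$

**Theorem 3** *Fix $j\ge2$, and allow moves that flip at most $j$ variables. The minimum $\rho$ of $n^a/n$ over all quadratic problems in $m$ variables satisfies*

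$$(m+1)^{-j}\,2^{-m/j}\le\rho\le4(m+1)^c\,2^{-m/(4j)},$$

*where $c$ depends only on $j$. The constant $1/4$ in the last exponent may be replaced by any $\theta<1/2$, provided that $j$ is large enough in terms of $\theta$.*

**Proof:** The lower bound follows from Lemma 3 and the inequality $1+4^{-1/j}\ge2\cdot2^{-1/j}$. The upper bound is Lemma 4. Condition (5) holds for $\theta=1/4$ because $H(1/4)+1/7<0.82+0.15<1$, and it holds for any fixed $\theta<1/2$ when $j$ is large. $\square$

No exponential lower bound holds beyond degree two.

**Proposition 1** *For single flips, there is a polynomial of degree at most three on $\{0,1\}^m$ with $n^a=m+1$. For moves that flip at most $j$ variables, there is one with $n^a\le(m+1)^{3j}$.*

**Proof:** We take $\phi(x)=g(|x|)$ with $g(0)=0$ and $g(s)>0$ for $s>0$.

For single flips, let $g(s)=s\big((s-2)^2+1/2\big)$. Since $g(1)>g(2)$, we have $\Omega^a=\{|x|\le1\}$.

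For general $j$, let $g(s)=s\big((s-4j)^2+1\big)$. Its derivative $(s-4j)(3s-4j)+1$ is negative on $[2j,4j-1]$. A path from $\{|x|\ge3j\}$ to $0$ must contain a move from a size at least $3j$ to a size at most $3j-1$. Both sizes lie in $[2j,4j-1]$, so this move goes up. Hence $\Omega^a\subseteq\{|x|<3j\}$. $\square$

## 3 Analysis of the algorithms

We return to quadratic problems with single flips, so that $n=2^m$.

**Lemma 5** *Let $U\subseteq\Omega$ and $u=|U|/n$. At a constant temperature $T\ge h$, the probability that $\mathcal{SA}$ avoids $U$ during $N$ attempted moves is at most $\exp\big(1-Nu/(2m)\big)$.*

**Proof:** This is the usual spectral estimate for hitting times; see [1]. We may assume $U\ne\Omega$. The chain is reversible for the weights

$$w(x)=e^{-(\phi(x)-\min\phi)/T}\in[1/e,1].$$

Let $K$ be its transition matrix restricted to $\Omega\setminus U$. Let $g$ be a function that vanishes on $U$, with uniform mean $\bar g$ over $\Omega$. The Poincaré inequality on the cube, followed by the Cauchy–Schwarz inequality, gives

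$$\langle g,(I-K)g\rangle_w\ge\frac1{em}\sum_{\{x,x'\}\text{ edge}}\big(g(x)-g(x')\big)^2\ge\frac2{em}\sum_x\big(g(x)-\bar g\big)^2\ge\frac{2u}{em}\sum_xg(x)^2 .$$

The last expression is at least $\frac u{2m}\langle g,g\rangle_w$. Since $K$ is self-adjoint and has nonnegative entries, its norm equals its largest eigenvalue, which is thus at most $1-u/(2m)$. The probability in question is at most

$$\frac en\,\langle\mathbf 1,K^N\mathbf 1\rangle_w\le e\Big(1-\frac u{2m}\Big)^N. \qquad\square$$

For the lower bounds, let $m$ be even, and put

$$y(x)=|x|-\frac m2,\qquad \ell(x)=\sum_{i=1}^m i\,x_i,\qquad \eta=\frac{2^{-m}}{4m^3}.$$

For each $z$ with $|z|=m/2$, define the quadratic function

$$\phi_z(x)=y(x)^2+\eta\,y(x)\ell(x)+\eta^2\operatorname{dist}(x,z),$$

where $\operatorname{dist}$ is the Hamming distance. Then $|\phi_z-y^2|\le2^{-m}/4$, and $z$ is the only global minimum.

A flip changes $y^2$ by an odd integer. It therefore lowers $\phi_z$ if it lowers $|y|$, and raises $\phi_z$ otherwise. So $\Omega^a$ consists of the subsets and supersets of $z$, and

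$$n^a/n\le2\cdot2^{-m/2}. \tag{6}$$

**Lemma 6** *For every $z$ and every temperature sequence, we have on $\phi_z$:*

$$P(\mathcal{SA}\text{ succeeds within }N\text{ moves})\le(m+2)(N+1)\,2^{-m}, \tag{7}$$

$$P(\mathcal{SA}^a\text{ succeeds within }N\text{ moves})\le3m(N+1)\,2^{-m/2}. \tag{8}$$

**Proof:** Let $(X_t)$ be annealing on the function $y^2$, with the same temperatures. On an uphill move, the increments of $y^2$ and $\phi_z$ are both at least $1/2$, and they differ by at most $2^{-m}$. For $s\ge1/2$, the derivative of $e^{-s/T}$ with respect to $s$ has absolute value at most $2/e<1$, whatever $T$ is. The two chains can therefore be coupled to agree for $N$ moves, except with probability at most $N2^{-m}$.

The law of $X_t$ is invariant under permutations of the variables. Hence

$$P(X_t=z)\le\binom m{m/2}^{-1}\le(m+1)2^{-m}.$$

Summing over $0\le t\le N$ and adding the coupling error proves (7).

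Now put $Y_t=|y(X_t)|$. The same symmetry gives $P(X_t\in\Omega^a)=E\,\psi(Y_t)$, where

$$\psi(s)=\binom{m/2+s}{s}\Big/\binom m{m/2}.$$

The function $\psi$ is increasing, and $\psi(s+1)\le m\,\psi(s)$.

Let $Y'_t$ be the corresponding process at infinite temperature, with $Y'_0=Y_0$. From a state $s\ge1$, both processes go down with probability $1/2+s/m$, and from $0$ neither does. When $Y'$ does not go down it goes up, whereas $Y$ goes up or stays.

The probability of going down increases with $s$. We can therefore couple the processes so that, whenever $Y_t\ge Y'_t$, a downward step of $Y'$ forces one of $Y$. In that case $Y-Y'$ cannot increase. When $Y_t\le Y_t'-1$, it increases by at most two. Thus $Y_t\le Y'_t+1$ for all $t$.

At infinite temperature the chain remains uniformly distributed, so

$$P(X_t\in\Omega^a)\le m\,E\,\psi(Y'_t)=m\,n^a/n .$$

Using (6), summing over $t$ and adding the coupling error proves (8). $\square$

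**Lemma 7** *For each of the rules (i) and (ii), there is a $z$ such that one start of $\mathcal{RRS}$ on $\phi_z$ succeeds with probability at most $m(m+1)2^{-m}$.*

**Proof:** The set of improving moves does not depend on $z$, so neither does the choice made by rule (ii).

When $|y|\ge2$, the improving neighbors share the same nonzero value of $y$ and have distinct values of $\ell$. Their terms $\eta y\ell$ then differ by at least $\eta$, while their terms $\eta^2\operatorname{dist}$ differ by at most $2\eta^2<\eta$. So the choice made by rule (i) does not depend on $z$ either.

Under both rules, the first solution $x$ of the descent with $|y(x)|\le1$ has a law that does not depend on $z$. The descent makes at most one further move, so it succeeds only if $\operatorname{dist}(x,z)\le1$. For each $x$, this holds for at most $m$ of the $\binom m{m/2}\ge2^m/(m+1)$ choices of $z$. Averaging over $z$ gives the result. $\square$

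**Theorem 4** *Consider quadratic problems in $m$ variables, with single flips.*

*(a) On every such problem, with annealing run at any constant temperature $T\ge h$,*

$$P(\mathcal{RRS}^a\text{ fails in }k\text{ starts})\le\exp\big(-k\,2^{-m/2}\big),$$

$$P(\mathcal{SA}^a\text{ fails in }N\text{ moves})\le\exp\Big(1-\frac{N\,2^{-m/2}}{2m}\Big).$$

*The same bounds hold for $\mathcal{RRS}$ and $\mathcal{SA}$ with $2^{-m}$ in place of $2^{-m/2}$.*

*(b) For even $m$, and for either rule (i) or (ii), there is such a problem on which (7) and (8) hold for every temperature sequence, and on which*

$$P(\mathcal{RRS}^a\text{ succeeds in }k\text{ starts})\le2k\,2^{-m/2},$$

$$P(\mathcal{RRS}\text{ succeeds in }k\text{ starts})\le m(m+1)k\,2^{-m}.$$

**Proof:** By Theorem 1, $n^a/n\ge2^{-m/2}$. Part (a) follows from the independence of the starts and from Lemma 5, applied with $U=\Omega^a$ and with $U=\{\omega_{opt}\}$.

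For (b), take $\phi_z$ with $z$ as in Lemma 7, and apply Lemmas 6 and 7. A descent can enter $\Omega^a$ only if it starts there, so the bound for $\mathcal{RRS}^a$ follows from (6). $\square$

We have not determined whether the formula of Theorem 2 holds for all $m<m_0$, nor the exact exponent in Theorem 3. We also do not know whether $p$ in (2) can be replaced by the total probability of all the global minima.
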